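# Distortion Control Without Smoothness: A Sharp Threshold at $1/\sqrt2$ for Curvature-Scaled SAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature-Scaled Sharpness-Aware Minimization (CS-SAM) is designed so that its perturbation changes the gradient by at most a fixed fraction $\delta<1$ of its norm. Its known guarantees also assume a bound on the Hessian. We determine when this second assumption can be dropped. Consider $C^1$ objectives that are bounded below and have relative gradient distortion at most $\delta$ at every point, with one first-order growth condition added for the loss-dependent scale. Some step size makes CS-SAM converge on this whole class if and only if $\delta<1/\sqrt2$. For every step size, we construct a smooth Polyak–Łojasiewicz (PL) objective on the plane with distortion at most $1/\sqrt2$ on which CS-SAM cycles. For a constant scale and $\delta>1/\sqrt2$, no deterministic method that moves in the span of the perturbed gradients has any convergence rate. Below the threshold, and for small enough steps, we prove $\mathcal O(1/T)$ nonconvex and convex rates and a linear PL rate, after a burn-in for the gradient-dependent scale. For a constant scale and $0.7\le\delta<1/\sqrt2$, the critical ratio of step to perturbation is exactly $1-\delta^4/(1-\delta^2)^2$. Gradient descent, in contrast, converges on the same class for every $\delta<1$.

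## 1 Introduction

Sharpness-Aware Minimization (SAM) takes an ascent step and then updates the original point with the gradient found there (Foret et al., 2021). Oikonomou and Loizou (2026a) proposed dividing both steps by a scale $M$:

$$
y_t=x_t+\frac{\rho}{M(x_t)}\nabla f(x_t),\qquad x_{t+1}=x_t-\frac{\gamma}{M(y_t)}\nabla f(y_t).\tag{CS-SAM}
$$

We take $\rho,\gamma>0$. Replacing $y_t$ by $x_t$ gives curvature-scaled gradient descent (CS-GD). The *gradient scale* and the *loss scale* are

$$
M_L(x)=L_0+L_1\|\nabla f(x)\|,\qquad M_H(x)=H_0+H_1\bigl(f(x)-f_\star\bigr),
$$

where $f_\star=\inf f>-\infty$, $L_0,H_0,H_1>0$ and $L_1\ge0$. The case $L_1=0$ is the *constant scale*, for which CS-SAM is the unnormalized SAM of Andriushchenko and Flammarion (2022).

The purpose of the scaling is to bound the *relative gradient distortion* uniformly:

$$
\|\nabla f(S(x))-\nabla f(x)\|\le\delta\|\nabla f(x)\|\quad\forall x\in\mathbb R^d,\qquad S(x):=x+\frac{\rho}{M(x)}\nabla f(x).\tag{1}
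$$

When $\delta<1$, the update is a descent direction of length comparable to a gradient step. Assuming $\|\nabla^2f\|\le M$, Oikonomou and Loizou prove (1) with $\delta=e^\rho-1$ (their Theorem 2.5). They then obtain nonconvex, convex and PL rates (their Theorems 3.1 and 3.2), which apply with a small enough step whenever $e^\rho-1<1$.

Their proof uses the Hessian bound twice: to obtain (1), and to control $f$ along the descent step. The second use looks unavoidable. Condition (1) compares each gradient with a single gradient uphill, and it places no bound on second derivatives. We ask how much of the theory survives when (1) is the hypothesis.

Fix $\rho$ and a scale together with its constants. Let $\mathcal F(\delta)$ be the class of functions $f\in C^1(\mathbb R^d)$, in any dimension, that are bounded below and satisfy (1). For the loss scale only, we also require

$$
\sqrt{H_1}\,\|\nabla f(x)\|\le M_H(x)\quad\forall x.\tag{2}
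$$

This holds under $(H_0,H_1)$-smoothness (Oikonomou and Loizou, 2026a, Proposition 2.4). We call $f$ a PL function if $\frac12\|\nabla f\|^2\ge\mu(f-f_\star)$ everywhere for some $\mu>0$.

### 1.1 Main Contributions

**⋄ A cycle at distortion $1/\sqrt2$.** For either scale and all $\rho,\gamma>0$, Theorem 2.1 gives a smooth PL function in $\mathcal F(1/\sqrt2)$ on which CS-SAM has a nonstationary two-cycle.

**⋄ A lower bound for all deterministic span methods.** For the constant scale and $\delta>1/\sqrt2$, Theorem 2.3 rules out any convergence rate for deterministic methods that move in the span of the perturbed gradients. These include schedules, adaptive steps, line searches and momentum.

**⋄ Convergence without a curvature bound.** For $\delta<1/\sqrt2$ and $\gamma$ below an explicit multiple of $\rho$, Theorem 3.1 gives all three rates on $\mathcal F(\delta)$, after a burn-in when $L_1>0$. For CS-GD, and for CS-SAM on convex objectives, every $\delta<1$ suffices.

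**⋄ The critical step.** For the constant scale and $0.7\le\delta<1/\sqrt2$, the positive and negative results meet at $\gamma/\rho=\theta(\delta)$ (Corollary 3.2), where

$$
\theta(\delta):=\frac{1-2\delta^2}{(1-\delta^2)^2}=1-\frac{\delta^4}{(1-\delta^2)^2}.
$$

**Table 1.** Consequences of a uniform distortion bound. Every positive result requires a small enough step.

| Result | Curvature bound | Distortion | Conclusion |
|---|---|---|---|
| Adly and Le (2026), clipped SAM | $L$-smoothness | $\delta<1$ | nonconvex rate |
| Oikonomou and Loizou (2026a), CS-SAM | $\lVert\nabla^2f\rVert\le M$ | $\delta=e^\rho-1<1$ | nonconvex, convex and PL rates |
| Theorem 3.1, CS-GD | none | $\delta<1$ | all three rates (burn-in if $L_1>0$) |
| Theorem 3.1, CS-SAM | none | $\delta<1/\sqrt2$ | all three rates (burn-in if $L_1>0$) |
| Theorem 2.1, CS-SAM | none | $\delta=1/\sqrt2$ | a cycle for every step size |
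| Theorem 2.3, deterministic span methods, constant scale | none | $\delta>1/\sqrt2$ | no rate |

## 2 From distortion control to non-convergence

This section explains where $1/\sqrt2$ comes from and then states the two negative results. Appendix C contains their proofs.

### 2.1 The gradient one perturbation behind

The map $S$ is onto (Lemma B.2). For the constant scale, a preimage of $x$ is any minimizer $p$ of $f(p)+\frac{L_0}{2\rho}\|x-p\|^2$. The minimum value is the Moreau envelope $E(x)$, and $\nabla E(x)=\nabla f(p)$ wherever $E$ is differentiable. The envelope has a quadratic upper bound at every point, however rough $f$ is.

Each iteration therefore involves three gradients,

$$
P=\nabla f(p_t),\qquad U=\nabla f(x_t),\qquad V=\nabla f(y_t),\qquad\text{where } x_t=S(p_t),\quad y_t=S(x_t).
$$

Condition (1) links $P$ to $U$ and $U$ to $V$. Each link allows a rotation by $\arcsin\delta$. Gradient descent moves along $-U$, one link away from $P$, so it decreases $E$ when $\delta<1$. CS-SAM moves along $-V$, two links away, and the two rotations reach a right angle at $\delta=1/\sqrt2$:

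$$
P=(20,0),\qquad U=(10,\pm10),\qquad V=(0,\pm10).\tag{3}
$$

By itself, (3) only shows that one potential function stops working. A counterexample must realize both signs in (3) at points one step apart, while satisfying (1) at every other point of the plane.

### 2.2 A cycle and a lower bound

**Theorem 2.1.** Fix either scale and $\rho,\gamma>0$. Let $0.7\le\delta\le1/\sqrt2$ and $\gamma/\rho>\theta(\delta)$. There is a PL function $f\in C^\infty(\mathbb R^2)\cap\mathcal F(\delta)$, with a unique stationary point, on which CS-SAM has a two-cycle of nonstationary points. For the gradient scale, including the constant scale, the points of period two contain a nonempty open set.

Since $\theta(1/\sqrt2)=0$, the theorem applies to every step size when $\delta=1/\sqrt2$. The objective depends on $\gamma$, and $M$ does not bound its Hessian, so there is no conflict with the known guarantees.

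The obstruction persists when the outer step is replaced by a more elaborate optimizer.

**Definition 2.2 (Span method).** Let $M\equiv L_0$. A *deterministic span method* starts at $x_0=0$ and knows $f_\star$. In round $t$ it receives the value and all derivatives of $f$ at $x_t$ and at $y_t=S(x_t)$. As a function of everything received so far, it selects

$$
x_{t+1}\in\operatorname{span}\{\nabla f(y_0),\dots,\nabla f(y_t)\}.
$$

This covers arbitrary schedules, Polyak-type steps (Oikonomou and Loizou, 2026b), and heavy-ball or Nesterov momentum applied to the perturbed gradients. It also covers line searches, with trial points counted as iterates.

**Theorem 2.3.** There is an absolute constant $C$ with the following property. Let $M\equiv L_0$, $\rho,\Delta>0$ and $\delta>1/\sqrt2$. For every deterministic span method and every $T$, there is $f\in C^\infty(\mathbb R^2)\cap\mathcal F(\delta)$ with $f(x_0)-f_\star=\Delta$ such that

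$$
\min_{0\le t\le T}\min\bigl\{\|\nabla f(x_t)\|^2,\|\nabla f(y_t)\|^2\bigr\}\ge\frac{L_0\Delta}{C\rho}.
$$

The right-hand side does not depend on $T$. For fixed $\delta<1$, gradient descent achieves $\mathcal O(L_0\Delta/(\rho T))$ on the same objectives, by the next theorem.

## 3 Convergence rates

We now prove matching positive results. The proofs are in Appendix D.

**Settings.** We treat three cases together, each with its own constant $\omega$:

- **(a)** CS-SAM with $\delta<1/\sqrt2$, where $\omega=\theta(\delta)$.
- **(b)** CS-SAM with $f$ convex and $\delta<1$, where $\omega=(1-\delta^2)/4$.
- **(c)** CS-GD with $\delta<1$, where $\omega=1$. Here $\rho$ is the parameter in (1).

**Constants.** Let $\Delta=f(x_0)-f_\star>0$ and $\tau=\gamma/\rho$. The constants that depend on the scale are as follows.

| Scale | $M_0$ | $K$ | $\bar L$ | $G$ |
|---|---|---|---|---|
| constant | $L_0$ | $1$ | $8L_0/\rho$ | $\infty$ |
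| gradient, $L_1>0$ | $L_0$ | $1/(1-\delta)$ | $8L_0/\rho$ | $L_0/L_1$ |
| loss | $H_0$ | $e^\rho$ | $2(H_0+H_1\Delta)/\rho$ | $\infty$ |

Finally, put $\sigma=\tau(\omega K^{-2}-\tau)(1-\delta)^4K^{-4}$.

**Theorem 3.1.** Let $f\in\mathcal F(\delta)$, assume one of (a)–(c), and let $0<\tau<\omega/K^2$. Then $\nabla f(x_t)\to0$. Moreover, each bound below holds for all $T\ge1$ with $\bar Lq_T<G^2$. This last condition is automatic unless $L_1>0$.

(i) *(Nonconvex rate)*

$$
\min_{0\le t<T}\|\nabla f(x_t)\|^2\le4\bar Lq_T,\qquad q_T=\frac{\Delta}{\sigma T}.
$$

(ii) *(Convex rate)* If $f$ is convex with a minimizer $x_\star$, then

$$
f(x_T)-f_\star\le8q_T,\qquad q_T=\frac{2(\bar L\bar R^2+\Delta)}{\sigma T},\qquad \bar R^2=\|x_0-x_\star\|^2+\frac{24K\rho\Delta}{\sigma M_0}+\frac{\Delta^2}{G^2}.
$$

(iii) *(PL rate)* If $f$ is PL with constant $\mu$, then

$$
f(x_T)-f_\star\le\frac{2\bar L}{\mu}q_T,\qquad q_T=\Bigl(1-\frac{\sigma\bar\mu}{\bar\mu+\bar L}\Bigr)^T\Delta,\qquad\bar\mu=\min\Bigl\{2\mu,\frac{G^2}{\Delta}\Bigr\}.
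$$

Call $\gamma>0$ *safe* if CS-SAM satisfies $\nabla f(x_t)\to0$ for every $f\in\mathcal F(\delta)$ and every $x_0$.

**Corollary 3.2.** For either scale and every $\rho>0$, a safe step exists if and only if $\delta<1/\sqrt2$. For the constant scale and $0.7\le\delta<1/\sqrt2$, every $\gamma<\rho\,\theta(\delta)$ is safe and no $\gamma>\rho\,\theta(\delta)$ is safe. Both statements remain true if the class is restricted to smooth PL functions on the plane.

**Comparison with the guarantees under a Hessian bound.** The orders in $T$ agree with those of Oikonomou and Loizou (2026a). On their smaller class, their theorems have better constants, need no burn-in, and allow $\gamma>\rho$.

The class $\mathcal F(\delta)$ contains much rougher functions. Take $d=1$, $M\equiv\rho$ and

$$
f'(x)=\frac x5\Bigl(1+\frac{W(x)}{10}\Bigr),\qquad W\text{ continuous},\quad|W|\le1.
$$

For $x\ne0$, the ratio $f'(S(x))/f'(x)$ lies between $1.18\cdot\frac9{11}$ and $1.22\cdot\frac{11}9$, so $f\in\mathcal F(1/2)$. Here $W$ may be nowhere differentiable. With $W(x)=\sin(e^{x^2})$, the function is analytic but $f''$ has no exponential bound, so $f$ has no admissible curvature scale in the sense of their Definition 2.3.

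## 4 Conclusion

A uniform distortion bound can replace the Hessian bound in the analysis of CS-SAM exactly when it is below $1/\sqrt2$, with (2) retained for the loss scale. Between $1/\sqrt2$ and $1$, it guarantees convergence of gradient descent but not of CS-SAM. We have not determined the critical step for $\delta<0.7$ or for nonconstant scales, nor the threshold on convex objectives, which is at least $1$. Theorem 2.3 does not cover randomized methods.

## References

- S. Adly and B. K. Le (2026). Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692.
- M. Andriushchenko and N. Flammarion (2022). Towards understanding sharpness-aware minimization. *ICML*.
- P. L. Bartlett, P. M. Long and O. Bousquet (2023). The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. *JMLR*.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
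- D. Davis, M. Díaz and D. Drusvyatskiy (2021). Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. arXiv:2106.09815.
- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
- P. D. Khanh, H.-C. Luong, B. S. Mordukhovich and D. B. Tran (2024). Fundamental convergence analysis of sharpness-aware minimization. *NeurIPS*.
- A. Mishkin, A. Khaled, Y. Wang, A. Defazio and R. M. Gower (2024). Directional smoothness and gradient methods: convergence and adaptivity. *NeurIPS*.
- J.-J. Moreau (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- K. Oikonomidis, J. Quan, E. Laude and P. Patrinos (2025). Nonlinearly preconditioned gradient methods under generalized smoothness. *ICML*.
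- D. Oikonomou and N. Loizou (2026a). Curvature-scaled sharpness-aware minimization: convergence beyond smoothness. arXiv:2610.29192.
- D. Oikonomou and N. Loizou (2026b). Adaptive sharpness-aware minimization with a Polyak-type step size: a theory-grounded scheduler. arXiv:2606.01827.
- C. Park, U. Jang, E. K. Ryu and I. Yang (2025). Sharpness-aware minimization can hallucinate minimizers. arXiv:2509.21818.
- A. Semenov, M. Jaggi and N. Doikov (2025). Gradient-normalized smoothness for optimization with approximate Hessians. arXiv:2506.13710.
- D. Si and C. Yun (2023). Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*.
- P. Vernimmen and F. Glineur (2025). Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145.

# Supplementary Material

Appendix A discusses earlier work and the origin of our tools. Appendix B proves the lemmas on the envelope and on the planar construction. Appendices C and D prove the results of Sections 2 and 3.

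## A Further Related Work

**Relative-error analyses.** Khanh et al. (2024) treat SAM as an inexact gradient method. Adly and Le (2026) enforce a relative-error bound by clipping, and their Remark 10 suggests testing that bound directly when the smoothness constant is unknown. Vernimmen and Glineur (2025) find the exact step-size range for gradient descent with relative error on smooth convex functions. The convergence theorems in these works assume a Lipschitz gradient or a descent inequality for $f$. Corollary 3.2 determines what the relative-error bound, imposed at every point, implies without them.

**Failures of SAM.** Bartlett et al. (2023) and Si and Yun (2023) exhibit cycles and stationarity floors for a fixed radius, whose distortion is unbounded near a nondegenerate minimizer. At the hallucinated minimizers of Park et al. (2025), the perturbed gradient vanishes, so the distortion equals $1$. In Theorem 2.1 the distortion is at most $1/\sqrt2$ everywhere, and the step may be arbitrarily small.

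**Weaker forms of smoothness.** Gradient-normalized smoothness (Semenov et al., 2025) controls the relative change of the gradient over a region around each point. Directional smoothness (Mishkin et al., 2024) controls the objective along the step taken. Condition (1) involves one ascent point and does not control $f$ along the step.

**Tools.** The envelope is due to Moreau (1965). Davis and Drusvyatskiy (2019) use it as a potential for weakly convex functions, and Davis et al. (2021) study inexact gradient steps on it. Our cost for the gradient scale is the logarithmic reference function that Oikonomidis et al. (2025) associate with $(L_0,L_1)$-smoothness. Lemma B.6 starts from the familiar fact that a gradient can be changed along a segment while the function barely changes. Theorem 2.3 uses a resisting oracle (Nemirovski and Yudin, 1983). To our knowledge, the use of (1) at the proximal point, the threshold, and the planar construction are new.

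## B Auxiliary lemmas

### B.1 The envelope

**Lemma B.1.** Let $\delta<1$, $\|U-P\|\le\delta\|P\|$ and $\|V-U\|\le\delta\|U\|$. Then

$$
2\langle P,U\rangle\ge\|U\|^2,\qquad 2\langle P,V\rangle\ge\theta(\delta)\|V\|^2.
$$

If also $\langle U-P,P\rangle\ge0$ and $\langle V-U,U\rangle\ge0$, then $2\langle P,V\rangle\ge\frac{1-\delta^2}4\|V\|^2$.

*Proof.* Put $m=1/(1-\delta^2)$, so that $m^2\delta^2=m^2-m$ and $\theta(\delta)=2m-m^2$. Squaring the hypotheses gives

$$
2\langle P,U\rangle\ge\|U\|^2+\|P\|^2/m,\qquad2\langle U,V\rangle\ge\|V\|^2+\|U\|^2/m.
$$

The first inequality proves the first claim, and it is equivalent to $\|P-mU\|\le m\delta\|U\|$. Hence

$$
\begin{aligned}
2\langle P,V\rangle&\ge2m\langle U,V\rangle-2m\delta\|U\|\|V\|\\
&\ge m\|V\|^2+\|U\|^2-2m\delta\|U\|\|V\|\ge(m-m^2\delta^2)\|V\|^2=\theta(\delta)\|V\|^2.
\end{aligned}
$$

For the last claim we may assume $P\ne0$. The component of $U$ along $P$ has length at least $\|P\|$, and the orthogonal component has length at most $\delta\|P\|$. So the angle between $P$ and $U$ is at most $\arctan\delta$, and the same holds for $U$ and $V$. Now use $\cos(2\arctan\delta)\ge(1-\delta^2)/2$ and $\|V\|\le4\|P\|$. ∎

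For $p\in\mathbb R^d$ and $r\ge0$, define the cost

$$
c(p,r)=\int_0^r\frac{L_0s}{\rho-L_1s}\,ds\quad\text{for }M_L,\qquad c(p,r)=M_H(p)\,\frac{e^{H_1r^2/(2\rho)}-1}{H_1}\quad\text{for }M_H.
$$

The first cost is $+\infty$ when $L_1r\ge\rho$. In both cases $c(p,r)/r^2$ is nondecreasing in $r$. Letting $r\to0$ gives

$$
c(p,r)\ge\frac{L_0r^2}{2\rho}\quad\text{for }M_L,\qquad c(p,r)\ge\frac{M_H(p)\,r^2}{2\rho}\quad\text{for }M_H.\tag{4}
$$

Set $E(x)=\inf_p\{f(p)-f_\star+c(p,\|x-p\|)\}$. Then $0\le E(x)\le f(x)-f_\star$.

**Lemma B.2.** If $f$ is $C^1$ and bounded below, the infimum is attained, and every minimizer $p$ satisfies $S(p)=x$.

*Proof.* The function of $p$ is lower semicontinuous, coercive by (4), and differentiable on the open set where it is finite. So it has a minimizer, and its gradient vanishes there. Write $r=\|x-p\|$.

For $M_L$, this gives $\nabla f(p)=L_0(x-p)/(\rho-L_1r)$. Taking norms yields $r=\rho\|\nabla f(p)\|/M_L(p)$, so $x=S(p)$.

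For $M_H$, the gradient is $e^{H_1r^2/(2\rho)}\bigl[\nabla f(p)-M_H(p)(x-p)/\rho\bigr]$, with the same conclusion. ∎

**Lemma B.3.** Under the assumptions of Theorem 3.1, let $p_t$ attain $E(x_t)$ and let $r_t=\|x_t-p_t\|$. Then

$$
\|x_{t+1}-p_t\|^2\le(1-\sigma)r_t^2,\qquad E(x_{t+1})\le E(x_t)-\sigma c(p_t,r_t),\qquad\|S(x_t)-x_t\|\le2Kr_t.
$$

*Proof.* We first show that $K^{-1}\le M(S(x))/M(x)\le K$ for every $x$. For $M_L$ this follows from (1). For $M_H$, condition (2) makes $\log M_H$ Lipschitz with constant $\sqrt{H_1}$, and it gives $\|S(x)-x\|\le\rho/\sqrt{H_1}$. With $F=\nabla f/M$, we deduce

$$
(1-\delta)K^{-1}\|F(x)\|\le\|F(S(x))\|\le2K\|F(x)\|.\tag{5}
$$

Since $x_t-p_t=\rho F(p_t)$, this proves the third claim.

Let $w_t=y_t$ for CS-SAM and $w_t=x_t$ for CS-GD. Apply Lemma B.1 to the gradients at $p_t$, $x_t$ and $S(x_t)$. In setting (b), its extra hypotheses follow from the monotonicity of $\nabla f$. In all three settings we get $2\langle\nabla f(p_t),\nabla f(w_t)\rangle\ge\omega\|\nabla f(w_t)\|^2$, and therefore

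$$
2\langle F(p_t),F(w_t)\rangle\ge\omega K^{-2}\|F(w_t)\|^2.
$$

Using (5) at most twice,

$$
\|x_{t+1}-p_t\|^2=\rho^2\|F(p_t)-\tau F(w_t)\|^2\le r_t^2-\rho^2\tau(\omega K^{-2}-\tau)\|F(w_t)\|^2\le(1-\sigma)r_t^2.
$$

For the second claim, use $p_t$ as a candidate in $E(x_{t+1})$ and recall that $c(p_t,r)/r^2$ is nondecreasing. ∎

### B.2 The planar construction

We write points of the plane as $x=(\xi,z)$ and normalize the perturbation to $x\mapsto x+\nabla f(x)$. Let $\mathfrak D(f)$ be the least $\delta$ for which (1) holds with this perturbation.

Fix $\varepsilon\in(0,1/20]$ and define two smooth functions of one variable.

- $A$ is the convolution of $\min\{25,\max\{5,(60-5\xi)/8\}\}$ with a smooth even probability density supported in $[-0.1,0.1]$. It is nonincreasing and $\frac58$-Lipschitz, with values in $[5,25]$. It equals $(60-5\xi)/8$ on $[-27,3]$ and $5$ on $[4.1,\infty)$.
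- $B$ is odd and nondecreasing. It equals $3$ on $[\varepsilon,3+\varepsilon]$ and $7$ on $[3+2\varepsilon,\infty)$.

Our starting point is the sloping valley

$$
b(\xi,z)=\int_0^\xi A+\int_0^zB.
$$

It is even in $z$. Its gradient $(A(\xi),B(z))$ is Lipschitz and has norm in $[5,26]$. For $\lambda\in[0,1]$, put $b_\lambda=\lambda b+5(1-\lambda)\xi$.

**Lemma B.4.** Let $\lambda,\alpha\in[0,1]$ and $g=\nabla b_\lambda(x)$. Then $\|\nabla b_\lambda(x+\alpha g)-g\|^2\le0.48\|g\|^2$.

*Proof.* Write $g=(g_1,g_2)$, so that $g_1\ge5$. The first coordinate of the gradient changes by at most $\min\{g_1-5,\frac58g_1\}$. We claim that the square of this quantity is at most $0.48g_1^2-12$. On $[5,12]$, the function $0.48g_1^2-12-(g_1-5)^2$ is concave and nonnegative at both ends. For $g_1\ge12$, we have $(0.48-\frac{25}{64})g_1^2>12$.

For the second coordinate, assume $z\ge0$ by symmetry. If $z\le\varepsilon$, then $z+\alpha g_2\le3+\varepsilon$, and the change is at most $3$. Otherwise $g_2\ge3\lambda$, and the change is at most $4\lambda$. In both cases its square is at most $0.48g_2^2+12$. Add the two bounds. ∎

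The valley is unbounded below. The next lemma repairs this in two ways.

**Lemma B.5.**

(i) There is a smooth $f_0$ with $\mathfrak D(f_0)<0.7$ that equals $b$ on $\{\xi\ge-100\}$. Its infimum is $-C_0$ for an absolute constant $C_0\ge2600$.

(ii) Let $R>0$ and $\eta\in(0,1/2]$. There are $R'>R$ and a smooth $f_0$, even in $z$ and with $\mathfrak D(f_0)<0.7$, such that:

- $f_0=b$ for $\|x\|\le R$, and $\nabla f_0\ne0$ for $\|x\|\le R'+60$.
- $f_0=Q$ for $\|x\|\ge R'$. Here $Q$ is convex, has an $\eta$-Lipschitz gradient, grows quadratically at infinity, and has a unique minimizer. This minimizer is nondegenerate and has norm greater than $R'+60$.
- If $\|x\|\ge R'+30$ and $\alpha\in[0,1]$, then $\|x+\alpha\nabla Q(x)\|>R'$. The distortion of this displacement is therefore at most $\eta$.

*Proof.* (i) Fix a smooth, convex, nondecreasing $\Lambda$ that is constant near $-\infty$, equals the identity on $[-2600,\infty)$, and has $\Lambda''\le10^{-5}$. Set $f_0=\Lambda\circ b$. Since $b\ge-2500$ on $\{\xi\ge-100\}$, the two functions agree there. With $\alpha=\Lambda'(b(x))\in[0,1]$ and $y=x+\nabla f_0(x)$,

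$$
\nabla f_0(y)-\nabla f_0(x)=\alpha\bigl(\nabla b(y)-\nabla b(x)\bigr)+\bigl(\Lambda'(b(y))-\alpha\bigr)\nabla b(y).
$$

The last term has norm at most $26^2\cdot10^{-5}\|y-x\|$. Lemma B.4 gives $\mathfrak D(f_0)\le\sqrt{0.48}+0.00676<0.7$.

(ii) Let $\nu>0$ be small. Choose a smooth radial cutoff $\lambda(x)\in[0,1]$ that equals $1$ for $\|x\|\le R$, vanishes for $\|x\|\ge R'$, and satisfies $\|\nabla\lambda(x)\|\le\nu/(1+\|x\|)$. This is possible for large $R'$ because $\int^\infty dr/(1+r)$ diverges.

Put $\tilde b(x)=b_{\lambda(x)}(x)$. Fix $x$ and freeze $\lambda=\lambda(x)$. Since $|b(x)-5\xi|\le22\|x\|$, and since $\nabla b$ is bounded and Lipschitz,

$$
\nabla\tilde b(x)=\nabla b_\lambda(x)+\mathcal O(\nu),\qquad\nabla\tilde b\bigl(x+\nabla\tilde b(x)\bigr)=\nabla b_\lambda\bigl(x+\nabla b_\lambda(x)\bigr)+\mathcal O(\nu).
$$

The implied constants depend only on $\varepsilon$. For small $\nu$ we thus have $4\le\|\nabla\tilde b\|\le27$, and Lemma B.4 gives $\mathfrak D(\tilde b)<0.7$.

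Next choose a smooth $k$ that vanishes on $[0,R'+60]$, has $0<k''\le\eta$ beyond this interval, and has $k''=\eta$ eventually. Set

$$
f_0=\tilde b+k(\|x\|),\qquad Q=5\xi+k(\|x\|).
$$

The Hessian of $Q$ has eigenvalues $k''(\|x\|)$ and $k'(\|x\|)/\|x\|$. Its only stationary point is $(-r,0)$, where $k'(r)=5$. This proves the first two items. The third follows from $\|x+\alpha\nabla Q(x)\|\ge\|x\|-5$.

Finally, if $\|x\|\le R'+30$, then $f_0=\tilde b$ near both $x$ and its perturbed point. Together with the third item, this gives $\mathfrak D(f_0)<0.7$. ∎

We now insert the gradients of (3), or nearby ones, into the valley. Fix $a\in[18,20]$ and $u,v\in[9.1,10]$. Put $\xi_0=12-3a/5\in[0,1.2]$, so that $A(\xi_0)=3a/8\in[6,7.5]$. Let $Z\subset\mathbb R$ be finite, with $|z|+v\ge10$ for all $z\in Z$. Taking the upper sign for $z\ge0$ and the lower sign for $z<0$, define

$$
X_z=(\xi_0,z),\qquad U_z=(u,\pm v),\qquad Y_z=X_z+U_z,\qquad V_z=(0,\pm10).
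$$

We call the distinct points $X_z$ and $Y_z$, for $z\in Z$, *marked*. Their *targets* are $U_z$ and $V_z$, respectively.

Each coordinate of the map $x\mapsto x+\nabla b(x)$ is an increasing bijection of $\mathbb R$. So $X_z$ has exactly one preimage, and its first coordinate is $12-8a/5$. The gradient of $b$ at this preimage is

$$
P_z=(a,B(z')),\qquad\text{where }z'+B(z')=z.\tag{6}
$$

The next lemma reduces the global condition (1) to two inequalities for each $z$.

**Lemma B.6.** Let $\delta\ge0.7$, and suppose that

$$
\|U_z-P_z\|<\delta\|P_z\|,\qquad\|V_z-U_z\|<\delta\|U_z\|\qquad\forall z\in Z.\tag{7}
$$

Let $f_0$ be smooth, with $\mathfrak D(f_0)<0.7$ and $f_0=b$ within distance $90$ of the marked points. Then there is a smooth $f$ with $\mathfrak D(f)<\delta$ such that:

- Near each marked point $X$, the function $f$ is affine, its gradient is the target of $X$, and $f(X)=b(X)$.
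- $f=f_0$ outside the unit discs around the marked points. Inside these discs, $|f-f_0|\le1$ and $\nabla f\ne0$.

If $f_0$ is even in $z$ and $Z=\{\pm z_0\}$ with $z_0>0$, then $f$ can be chosen even in $z$.

*Proof.* At a marked point $x$, let $\Gamma(x)$ be the segment from $\nabla b(x)$ to the target of $x$. Elsewhere, let $\Gamma(x)=\{\nabla b(x)\}$. Note that $\nabla b(Y_z)=(5,\pm7)$ and that no set $\Gamma(x)$ contains $0$. We first prove that

$$
\|g'-g\|<\delta\|g\|\qquad\text{whenever }g\in\Gamma(x),\ g'\in\Gamma(x+g).\tag{8}
$$

We treat $z\ge0$; the case $z<0$ is its mirror image.

*Step 1: $g'=\nabla b(x+g)$.* We show that $\|g'-g\|^2\le0.48\|g\|^2$. If $x$ is unmarked, this is Lemma B.4.

Suppose $x=X_z$. Then $g_1\in[6,10]$, $g_2\in[B(z),10]$ and $g'=(5,B(z+g_2))$. In each of the following cases, $|B(z+g_2)-g_2|\le4$:

- If $g_2<3$, then $z<\varepsilon$, so both numbers lie in $[0,3]$.
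- If $3\le g_2\le7$, both numbers lie in $[3,7]$.
- If $g_2>7$, then $B(z+g_2)=7$.

Thus $\|g'-g\|^2\le(g_1-5)^2+16\le0.48g_1^2$. The last inequality holds at $g_1=6$ and $g_1=10$, and between them by convexity.

Suppose $x=Y_z$. Then $g'=(5,7)$. The set $\{g:\|g-(5,7)\|^2\le0.48\|g\|^2\}$ is a disc. It contains $(5,7)$ and $(0,10)$, and hence all of $\Gamma(Y_z)$.

*Step 2: $x+g$ is marked.* By Step 1 and the convexity of the norm, it suffices to consider the case where $g'$ is the target.

Suppose $x+g=X_z$. If $x$ were marked, the first coordinate of $x+g$ would exceed $\xi_0$. So $x$ is unmarked, $g=P_z$, and (7) applies.

Suppose $x+g=Y_z$. There are three possibilities.

- The point $x$ is unmarked. The coordinates of $Y_z$ are at least $9.1$ and $10$. This forces $g_1=5$ and, since $3+2\varepsilon\le3.1$, also $g_2\in[6.9,7]$. Hence $\|V_z-g\|^2\le34.61<0.48\cdot72.61\le0.48\|g\|^2$.
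- We have $x=X_{\tilde z}$ for some $\tilde z\in Z$. Then $g_1=u$, so $g=U_{\tilde z}$ and $\tilde z=z$. Now (7) applies.
- We have $x=Y_{\tilde z}$ for some $\tilde z\in Z$. Then $g_1=0$, so $g=V_{\tilde z}$. The points $x$ and $x+g$ lie on the same side of the $\xi$-axis, so $V_z=g$.

This proves (8).

*Step 3: the modification.* Let $X$ be marked with target $W$, and put $\ell(x)=b(X)+\langle W,x-X\rangle$. For large $n$, take a smooth cutoff $\chi$ with values in $[0,1]$ that is radial about $X$, equals $1$ near $X$, and is supported within distance $1/n$ of $X$. Take a smooth $\phi:\mathbb R\to\mathbb R$ with

$$
\phi(s)=s\text{ near }0,\qquad0\le\phi'\le1,\qquad|\phi|\le\frac1{n(1+\sup\|\nabla\chi\|)}.
$$

Define $f_n$ by adding $\chi\cdot\phi(\ell-b)$ to $f_0$ at each marked point. The supports are disjoint for large $n$. Then $f_n=\ell$ near $X$, and on the support of $\chi$,

$$
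\nabla f_n=\nabla b+\chi\,\phi'(\ell-b)\,(W-\nabla b)+\phi(\ell-b)\nabla\chi.
$$

This vector lies within $1/n$ of the segment from $\nabla b(x)$ to $W$. For large $n$, the function $f_n$ therefore has both listed properties. Using the same profiles at mirrored points preserves evenness.

*Step 4: the distortion.* Suppose that $\mathfrak D(f_n)\ge\delta$ for infinitely many $n$. For those $n$, choose a point $x_n$ with distortion greater than $\delta-1/n$, and let $x_n'=x_n+\nabla f_n(x_n)$. Since $\mathfrak D(f_0)<\delta$, for large $n$ one of $x_n,x_n'$ lies in the support of a cutoff.

If $x_n$ does, then $\|x_n'-x_n\|\le27$. If only $x_n'$ does, then

$$
\|x_n'-x_n\|=\|\nabla f_0(x_n)\|\le\|\nabla f_0(x_n')\|/0.3<87.
$$

So both points stay within distance $88$ of a marked point. Along a subsequence, $x_n\to x$, $\nabla f_n(x_n)\to g\in\Gamma(x)$ and $\nabla f_n(x_n')\to g'\in\Gamma(x+g)$. Then $\|g'-g\|\ge\delta\|g\|$, which contradicts (8). Hence $f=f_n$ works for large $n$. ∎

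## C Proofs for Section 2

### C.1 Proof of Theorem 2.1

**The three gradients.** Let $\tau=\gamma/\rho$. The function $\theta$ is continuous and strictly decreasing, and $\theta(0.7)<0.1$. So we can choose $\delta_0<\delta$ with

$$
0<\tau_0:=\theta(\delta_0)<\min\{\tau,0.1\}.
$$

Put

$$
m=\frac1{1-\delta_0^2}=1+\sqrt{1-\tau_0}\in[1.94,2],\qquad\beta=\sqrt{\tfrac34m^2-m}\in[0.93,1].
$$

In Appendix B.2, take

$$
a=10m\beta,\quad u=10\beta,\quad v=5m,\quad Z=\{\pm5\tau\},\quad\varepsilon=\min\{1/20,\,5(\tau-\tau_0)\}.
$$

These values lie in the required ranges. Also $5\tau+v\ge10$, because $m\ge2-\tau_0$.

We check (7) for $z=5\tau$; the other case is symmetric. Identify a vector $(g_1,g_2)$ with the complex number $g_2+ig_1$, and let $\zeta=m/2+i\beta$. Then

$$
V_z=10,\qquad U_z=10\zeta,\qquad P^0:=(a,5\tau_0)=10\zeta^2.
$$

Since $|\zeta|^2=m(m-1)$ and $|1-\zeta|^2=(m-1)^2$,

$$
\frac{\|V_z-U_z\|}{\|U_z\|}=\frac{\|U_z-P^0\|}{\|P^0\|}=\frac{|1-\zeta|}{|\zeta|}=\delta_0.
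$$

In (6), either $z'\ge\varepsilon$ and $B(z')\ge3$, or $B(z')>5\tau-\varepsilon$. In both cases $5\tau_0\le B(z')\le7<v$. Replacing $P^0$ by $P_z$ therefore does not increase the distance to $U_z$ and does not decrease the norm. This proves (7).

**The objective.** Take $f_0$ from Lemma B.5(ii), with $\eta=\min\{1/2,\rho\}$ and with $R$ exceeding the norm of every marked point by $100$. Lemma B.6 gives a smooth $f$, even in $z$, with $\mathfrak D(f)<\delta$.

The function $f$ is coercive, and its only stationary point is the minimizer of $Q$. Hence $f_\star=\min Q$. Away from this point, the ratio $\|\nabla f\|^2/(f-f_\star)$ is continuous and positive. Its lower limit is positive at the minimizer, by nondegeneracy, and at infinity, by the convexity and quadratic growth of $Q$. So $f$ is PL.

**Passing to the given scale.** For $h>0$, let $\hat f(x)=M_0h^2f(x/h)/\rho$, and let $M$ be the scale of $\hat f$. After dividing the iterates by $h$, CS-SAM on $\hat f$ becomes

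$$
y=x+\alpha_h(x)\nabla f(x),\qquad x^+=x-\tau\alpha_h(y)\nabla f(y),\qquad\alpha_h(x):=\frac{M_0}{M(hx)}\in(0,1].
$$

As $h\to0$, we have $\alpha_h\to1$ uniformly on compact sets.

On the disc $\|x\|\le R'+30$, the gradient of $f$ does not vanish and $\mathfrak D(f)<\delta$. So (1) holds there for small $h$. Outside the disc, the distortion is at most $\eta$ by Lemma B.5(ii).

For the loss scale we must also check (2). On the disc it holds for small $h$, because $\|\nabla\hat f(hx)\|=\mathcal O(h)$ and $M_H\ge H_0$. Outside the disc, $\|\nabla Q\|^2\le2\eta(Q-f_\star)$ and $\eta\le\rho$ give

$$
H_1\|\nabla\hat f\|^2\le2H_0H_1(\hat f-\hat f_\star)\le M_H^2.
$$

Thus $\hat f\in\mathcal F(\delta)$ for small $h$.

**The cycle.** Choose a short interval $I$ centered at $5\tau$. For $z\in I$ and small $h$, the gradient of $f$ at $(\xi_0,z)$ is $(u,v)$, and the gradient at its perturbed point $y(z)$ is $(0,10)$. The next iterate is therefore

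$$
\bigl(\xi_0,\ z-10\tau\alpha_h(y(z))\bigr).
$$

For small $h$, the continuous function $z-5\tau\alpha_h(y(z))$ changes sign on $I$. At a zero, $(\xi_0,z)$ is mapped to $(\xi_0,-z)$. By evenness, the following step maps it back.

For the gradient scale, $\alpha_h$ is constant wherever $\nabla f$ is. Near the two points of the cycle, the iteration then acts by opposite translations, so all nearby points have period two. ∎

### C.2 Proof of Theorem 2.3

First let $L_0/\rho=1$. Take $\varepsilon=1/20$, the function $f_0$ of Lemma B.5(i), $a=20$ and $u=v=10$. Then $\xi_0=0$.

Tell the method that $f_\star=-C_0$, and answer its queries as follows. If $x_t=(0,z_t)$, report the value $b(x_t)$ and the gradient $U_{z_t}$. The perturbed point is then $Y_{z_t}$, where we report the value $b(Y_{z_t})$ and the gradient $V_{z_t}$. Report all higher derivatives as zero.

Every $V_{z_t}$ has first coordinate $0$. By induction, all iterates lie on the line $\xi=0$, so these rules determine $x_0,\dots,x_T$.

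Let $Z=\{z_0,\dots,z_T\}$. By (6), $P_z=(20,\pm s)$ for some $s\in[0,7]$, with the same sign as in $U_z$. Hence

$$
\|U_z-P_z\|^2\le200\le\tfrac12\|P_z\|^2,\qquad\|V_z-U_z\|^2=100=\tfrac12\|U_z\|^2.
$$

So (7) holds for every $\delta>1/\sqrt2$. Lemma B.6 gives a smooth $f\in\mathcal F(\delta)$ that agrees with all the answers.

The modification changes values by at most $1$, and only where $f_0\ge-2500$. Thus $f_\star=-C_0$, as announced, and $f(x_0)=0$. All the queried gradients have squared norm at least $100$.

For general parameters, apply the same argument to functions of the form $L_0h^2f(x/h)/\rho$, with $h^2=\rho\Delta/(L_0C_0)$. This proves the theorem with $C=C_0/100$. ∎

## D Proofs for Section 3

### D.1 Proof of Theorem 3.1

With $p_t$, $r_t$ and $w_t$ as in Lemma B.3 and its proof, write

$$
a_t=f(p_t)-f_\star,\qquad c_t=c(p_t,r_t),\qquad e_t=E(x_t)=a_t+c_t,\qquad s_t=\|\nabla f(p_t)\|.
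$$

Lemma B.3 gives

$$
e_{t+1}\le e_t-\sigma c_t,\qquad e_t\le\Delta,\qquad\sum_{t\ge0}c_t\le\Delta/\sigma.\tag{9}
$$

We also have

$$
\min\{s_t,G\}^2\le\bar Lc_t,\qquad\|\nabla f(x_t)\|\le2s_t.\tag{10}
$$

The second inequality follows from (1) at $p_t$. For the first, insert $r_t=\rho s_t/M(p_t)$ into (4). For $M_L$, use $s/(L_0+L_1s)\ge\min\{s,G\}/(2L_0)$. For $M_H$, use $M_H(p_t)=H_0+H_1a_t\le H_0+H_1\Delta$.

Since $c_t\to0$, it follows that $\nabla f(x_t)\to0$.

**(i)** By (9), some $t<T$ has $c_t\le q_T$. Since $\bar Lq_T<G^2$, inequality (10) gives $s_t^2\le\bar Lq_T$, and the bound follows.

**(ii)** Convexity gives $\langle x_{t+1}-x_t,w_t-x_\star\rangle\le0$. Lemma B.3 gives $\|x_{t+1}-x_t\|\le2r_t$ and $\|w_t-x_t\|\le2Kr_t$. Therefore

$$
\|x_{t+1}-x_\star\|^2-\|x_t-x_\star\|^2\le2\|x_{t+1}-x_t\|\|w_t-x_t\|+\|x_{t+1}-x_t\|^2\le12Kr_t^2.
$$

By (4) and (9), $\sum_tr_t^2\le2\rho\Delta/(\sigma M_0)$. Hence $\|x_t-x_\star\|\le\bar R$ for all $t$.

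Since $x_t-p_t$ is a positive multiple of $\nabla f(p_t)$,

$$
a_t\le\langle\nabla f(p_t),p_t-x_\star\rangle\le\langle\nabla f(p_t),x_t-x_\star\rangle\le s_t\bar R.
$$

Also $a_t\le\Delta\le G\bar R$. So (10) yields $a_t^2\le\bar L\bar R^2c_t$, and

$$
e_t^2\le2a_t^2+2c_t^2\le2(\bar L\bar R^2+\Delta)c_t.
$$

By (9), as long as $e_{t+1}>0$, the reciprocal $1/e_t$ increases by at least $\sigma/(2(\bar L\bar R^2+\Delta))$ in each step. Thus $e_T\le q_T$.

Now (10) gives $s_T<G$, so $M(p_T)\le2L_0$ for the gradient scale. For either scale, convexity and (4) give

$$
f(x_T)-f(p_T)\le2s_Tr_T=2M(p_T)r_T^2/\rho\le8c_T.
$$

Hence $f(x_T)-f_\star\le a_T+8c_T\le8q_T$.

**(iii)** The PL inequality at $p_t$ and the bound $a_t\le\Delta$ give $\bar\mu a_t\le\min\{s_t,G\}^2\le\bar Lc_t$. So $e_t\le(1+\bar L/\bar\mu)c_t$, and (9) yields $e_T\le q_T$. By (10), $s_T^2\le\bar Lq_T$. The PL inequality at $x_T$ now gives

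$$
f(x_T)-f_\star\le\frac{4s_T^2}{2\mu}\le\frac{2\bar Lq_T}{\mu}.\qquad\blacksquare
$$

### D.2 Proof of Corollary 3.2

If $\delta<1/\sqrt2$, Theorem 3.1 in setting (a) shows that every $\gamma<\rho\,\theta(\delta)/K^2$ is safe, and $K=1$ for the constant scale. If $\delta\ge1/\sqrt2$, then $\mathcal F(\delta)\supseteq\mathcal F(1/\sqrt2)$, and Theorem 2.1 excludes every $\gamma>0$. If $0.7\le\delta<1/\sqrt2$, the same theorem excludes every $\gamma>\rho\,\theta(\delta)$. Its examples are smooth PL functions on the plane, which proves the last assertion. ∎
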